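# A Boosted Policy Can Be Its Own Policy Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable exploration in reinforcement learning usually relies on a record of the past, such as visit counts, a confidence set, or a list of earlier policies. Do and Sorrell [8] use such a list, a policy cover, to remove distribution mismatch from boosting. We show that the current policy is the only record needed. Add to a policy's value a multiple of the best accuracy with which its next state can be matched to the correct one of $m$ on-policy state-action pairs. In every MDP, this objective satisfies a gradient domination inequality with constant $m$ in place of the mismatch coefficient. Under pushforward coverability, the added term is uniformly small for polynomial $m$. The resulting boosting algorithm discards all data after each update and replaces density-ratio estimation with binary classification. Up to completeness error, it returns a single boosted policy that is both near-optimal and a policy cover. Entropy and mutual-information regularizers do not give such a guarantee.

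## 1 Introduction

Boosting for reinforcement learning (RL) combines weak policies by a weighted vote at each state. Brukhim et al. [6] analyze this procedure as Frank-Wolfe ascent on the value function. As with conservative policy iteration [12], the analysis rests on gradient domination:

$$V^*-V^\pi\le \big\|d^{\pi^*}/d^\pi\big\|_\infty\cdot\max_{\pi'}\,\langle\nabla V^\pi,\pi'-\pi\rangle .$$

The mismatch factor reflects a real obstacle. A poor policy can have an exponentially small gradient because it seldom visits the states where it could improve [2].

Do and Sorrell [8] overcome this obstacle with an outer loop. They store earlier policies, reward visits to states that those policies miss, and restart boosting from the states that those policies reach. Their method therefore contains two ensembles. The *boosted policy* averages its members at every step, whereas the *policy cover* draws one member and follows it. Their Appendix J considers whether the first could serve as the second. Observing that occupancies are not linear under voting, it suggests that a separate set of policies may be needed.

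We ask a stronger question. *Can a boosted policy explore by local improvement alone, using only its own rollouts and remembering nothing but itself?* A bonus computed from the current policy returns as soon as the policy leaves a region, so the usual argument that bonuses are eventually used up is unavailable. Nevertheless, the answer is yes.

### 1.1 Our Results

Consider the following game. Draw $m$ state-action pairs independently from the occupancy of $\pi$, secretly choose one, and reveal a next state sampled from it. Let $\mathrm{Acc}_m(\pi)$ be the best possible probability of identifying the chosen pair. With $H=1/(1-\gamma)$, put

$$F(\pi)=V^\pi+H^2\,\mathrm{Acc}_m(\pi).$$

Theorem 3.3 shows that, for every MDP and every policy,

$$V^*-F(\pi)\le m\cdot\max_{\pi'}\,\langle\nabla F(\pi),\pi'-\pi\rangle,\qquad 0\le F(\pi)-V^\pi\le \frac{H^2C_{\mathsf{push}}}{m},$$

where $C_{\mathsf{push}}$ is the pushforward coverability. Thus a uniformly small, smooth perturbation of the value removes all of its suboptimal plateaus. With a larger weight on the accuracy, every approximately stationary policy is also a policy cover.

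Theorem 3.5 turns this inequality into a boosting algorithm. To our knowledge, it is the first polynomial guarantee for exploration under coverability in which nothing but the current stationary policy passes from one update to the next. The table omits constants and logarithms, including the log-sizes of the function classes.

| | [8, Section 3.2] | Theorem 3.5, $\theta=0$ |
|---|---|---|
| Policies rolled out | a stored cover and the current policy | the current policy |
| Realizability for the dynamics | density ratios | pairwise comparisons |
| Coefficient of completeness error | $C_{\mathsf{push}}H^6/\varepsilon$ | $C_{\mathsf{push}}H^4/\varepsilon$ |
| Weak-learner calls | $C_{\mathsf{push}}^5\lvert\mathcal A\rvert^2H^{30}/(\alpha^2\varepsilon^{10})$ | $C_{\mathsf{push}}^5\lvert\mathcal A\rvert^2H^{21}/(\alpha^2\varepsilon^{9})$ |

Each algorithm measures completeness for its own bonus.

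### 1.2 Paper organization

Section 2 gives the setting. Section 3 treats $L_\infty$-coverability as a warm-up and then states the main results. Section 4 concludes. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Preliminaries

**Markov Decision Process.** Let $(\mathcal X,\mathcal A,P,r,\gamma,d_0)$ be a discounted MDP with $r\in[0,1]$ and $0<\gamma<1$. The state and action spaces are finite, but no bound depends on $|\mathcal X|$. Policies are stationary and may be randomized. We write $z=(x,a)$ for a state-action pair and $y$ for a next state.

The occupancy of $\pi$ is $d^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(z_t=z)$, with state marginal $d^\pi(x)$. Its next-state distribution is $\sigma^\pi(y)=\sum_z d^\pi(z)P(y\mid z)$, so

$$d^\pi(y)=(1-\gamma)d_0(y)+\gamma\,\sigma^\pi(y).\tag{1}$$

For a reward $f$, we write $Q_f^\pi(z)$ and $V_f^\pi(x)$ for the value functions. The value from $d_0$ is $H\langle d^\pi,f\rangle$. We abbreviate $V^\pi=H\langle d^\pi,r\rangle$, $V^*=\max_\pi V^\pi$, and $Q(x,\pi')=\sum_a\pi'(a\mid x)Q(x,a)$. The learner can only run episodes from $d_0$, and it may stop them at any time.

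**Coverage.** The pushforward coverability [20] is

$$C_{\mathsf{push}}=\inf_{\mu\in\Delta(\mathcal X)}\max_{z,y}\frac{P(y\mid z)}{\mu(y)}=\sum_y\max_zP(y\mid z).$$

We measure how well $\pi$ covers $\pi'$ by the uncovered mass

$$U_m(\pi',\pi)=\sum_x\big(d^{\pi'}(x)-m\,d^\pi(x)\big)_+ .$$

We call $\pi$ an *$(m,\beta)$-cover* if $U_m(\pi',\pi)\le\beta$ for every $\pi'$. In that case $\mathbb E_{d^{\pi'}}f\le m\,\mathbb E_{d^\pi}f+\beta$ for all $\pi'$ and all $f:\mathcal X\to[0,1]$.

### 2.1 Boosting Framework

**Definition 2.1** (Weak learner [6])**.** A weak learner for a policy class $\Pi$, with edge $\alpha\in(0,1]$, receives $\varepsilon_{\mathsf w}^{-2}\log|\mathcal W|\log(1/\delta)$ independent examples. Each consists of a state and a bounded linear loss on action distributions. With probability $1-\delta$, it returns a policy whose expected loss is at most

$$\alpha\cdot(\text{best loss in }\Pi)+(1-\alpha)\cdot(\text{loss of the uniform policy})+\varepsilon_{\mathsf w}.$$

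A *projected vote* is a linear combination of weak policies, projected onto the simplex at each state. A *boosted policy*, called a policy tree in [6], is a state-wise convex combination of projected votes. We use the following published guarantee.

**Lemma 2.2** (Internal Boost; [11, Theorem 13], [6, Claim 10])**.** *Suppose we can sample pairs $(x,q)$ with $q\in\mathbb R_{\ge0}^{\mathcal A}$ and $\|q\|_2\le R$. Given $\zeta\in(0,1)$, Internal Boost uses $O((\alpha\zeta)^{-2})$ weak-learner calls and $\widetilde O((\alpha\zeta)^{-4}\log|\mathcal W|)$ samples. With probability $1-\delta$, it returns a projected vote $\pi'$ satisfying*

$$\mathbb E[q^\top\pi'(x)]\ge\max_{\pi\in\Pi}\mathbb E[q^\top\pi(x)]-R\zeta .$$

## 3 Main results

Fix an integer $m\ge2$ and a parameter $\theta\ge0$, which sets the importance of coverage. For a differentiable function $\Phi$ of the occupancy, define

$$\lambda=(1+\theta)H,\qquad F(\pi)=V^\pi+\lambda H\,\Phi(d^\pi).\tag{2}$$

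Let $\partial F(\pi;\pi')$ be the derivative of $F((1-\eta)\pi+\eta\pi')$ at $\eta=0$, and let

$$\mathrm{Gap}(\pi)=\max_{\pi'}\partial F(\pi;\pi').$$

We seek a small $\Phi$ for which

$$V^{\pi'}+\theta H\,U_m(\pi',\pi)\ \le\ F(\pi)+m\,\mathrm{Gap}(\pi)\qquad\text{for all }\pi,\pi'.\tag{3}$$

**Motivating examples.** Some richness of $\Pi$ is needed for a vote to be a cover. Suppose action $i\in\{0,1\}$ must be played $k$ times in a row to reach an absorbing state $e_i$, and any switch leads to a sink. Take $\gamma^k\ge1/2$ and let $\Pi$ consist of the two constant policies. Every boosted policy ignores the state, so it reaches one of $e_0,e_1$ with probability at most $2^{-k}$. It leaves mass at least $1/2-m2^{-k}$ uncovered.

Even when all policies are available, the most familiar choices of $\Phi$ fail.

**Proposition 3.1.** *Let $\Phi$ be the entropy of the state occupancy, or the mutual information between $z\sim d^\pi$ and $y\sim P(\cdot\mid z)$. For every $\gamma$, there are a four-state MDP and a policy $\pi$ with $V^*-V^\pi=\gamma/4$ such that, for every $c\ge0$, the gap of $V+c\Phi$ at $\pi$ is at most $H3^{-H}$.*

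### 3.1 $L_\infty$-coverability

When a dominating distribution is known, as in [8, Section 3.1], it suffices to reward occupancy until it reaches a small multiple of that distribution.

**Proposition 3.2.** *Suppose $\mu\in\Delta(\mathcal X)$ is positive and $d^\pi(x)\le\bar\mu(x):=\widetilde C_\infty\mu(x)$ for all $\pi$ and $x$. Then (3) holds for*

$$\Phi(d)=\frac em\sum_x\bar\mu(x)\Big(1-e^{-m\,d(x)/\bar\mu(x)}\Big),\qquad\text{and}\qquad 0\le\Phi\le \frac{e\,\widetilde C_\infty}{m}.$$

This regularizer requires $\mu$ and the values $d^\pi(x)$. The next one requires neither.

### 3.2 Pushforward coverability

The optimal success probability in the game of Section 1.1 is

$$\mathrm{Acc}_m(d)=\frac1m\,\mathbb E_{z_1,\dots,z_m\sim d}\sum_y\max_{j\le m}P(y\mid z_j),$$

evaluated at $d=d^\pi$. Lemma D.1 shows that its gradient there is the bonus

$$\nu^\pi(z)=\mathbb E_{z_1,\dots,z_{m-1}\sim d^\pi}\sum_y\Big(P(y\mid z)-\max_{j<m}P(y\mid z_j)\Big)_+\in[0,1].\tag{4}$$

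**Theorem 3.3.** *In every MDP, inequality (3) holds with $\Phi=\mathrm{Acc}_m$. Moreover, $0\le\mathrm{Acc}_m\le C_{\mathsf{push}}/m$, and for all $\pi,\pi'$ and $\eta\in[0,1]$,*

$$F((1-\eta)\pi+\eta\pi')\ge F(\pi)+\eta\,\partial F(\pi;\pi')-L\eta^2,\qquad L=3m\lambda H^3.\tag{5}$$

To ascend this objective, the learner only needs to tell which of two pairs makes a given next state more likely.

**Assumption 3.4** (Comparison realizability)**.** A finite class $\mathcal G$ of *comparators* $g(z_1,z_2,y)\in\{1,2\}$ contains one that always selects an index maximizing $P(y\mid z_j)$.

To train a comparator on a distribution $\rho$, draw $z_1,z_2\sim\rho$, a uniform label $J\in\{1,2\}$, and $y\sim P(\cdot\mid z_J)$. Assumption 3.4 says that $\mathcal G$ contains a Bayes classifier for $J$. Empirical risk minimization therefore attains excess error $\varepsilon_g$ from $O(\varepsilon_g^{-2}\log(|\mathcal G|/\delta))$ examples.

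The weight realizability assumption of [3, 8] supplies a class containing $w(y\mid z)=P(y\mid z)/d^\pi(y)$. Comparing $w(y\mid z_1)$ with $w(y\mid z_2)$ then gives Assumption 3.4 with a class no larger. The converse fails. For example, take $P(y\mid z)=(1+c(y)s(z))/|\mathcal X|$, where $s$ is known and nonconstant and only the signs of $c$ are known. One comparator serves all these MDPs, whereas the weights determine $c$.

**Sampling.** Each of the following costs one episode.

- A *transition* is a pair $(z,y)$ with $z\sim d^\pi$ and $y\sim P(\cdot\mid z)$. It is obtained by stopping at time $t\ge0$ with probability $(1-\gamma)\gamma^t$.
- A *probe* $(x,a,z,y)$ draws $x\sim d^\pi$, plays a uniform action $a$, and follows $\pi$ for a further independent number of steps with the same geometric law. Here $(z,y)$ is the last transition, so $z=(x,a)$ if that number is zero.

Let $\widetilde d^{\,\pi}$ be the law of $z$ in a probe. For every reward $f$,

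$$H\,\mathbb E[f(z)\mid x,a]=Q_f^\pi(x,a).\tag{6}$$

**Estimating the bonus.** A *batch* $B$ consists of $m-1$ independent transitions $(z_i,y_i)$. For a state $y$, define its *leader* $j_B(y)$ by a tournament. Start with $i=1$ and, for $j=2,\dots,m-1$, replace $i$ by $j$ whenever $g(z_i,z_j,y)=2$. Say that a new pair $z$ *takes* $y$ if $g(z_{j_B(y)},z,y)=2$. Given a truncation level $\ell$, score a transition by

$$s_B(z,y)=\mathbf 1\{z\text{ takes }y\}-\min\Big\{\ell,\ \#\{i:\ j_B(y_i)=i\text{ and }z\text{ takes }y_i\}\Big\}.\tag{7}$$

Up to truncation, this is the change in the number of correct matches when $(z,y)$ joins the batch.

---

**Algorithm 1** Boosting without a policy cover

1. **input:** the parameters in (8). Initialize $\pi\in\Pi$ arbitrarily.
2. **for** at most $T$ rounds **do**
3. &emsp;Train a comparator $g$ to excess error $\varepsilon_g$ on $\rho=(d^\pi+\widetilde d^{\,\pi})/2$.
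4. &emsp;Draw $n$ batches under $\pi$.
5. &emsp;Define an example $(x,q)$ by drawing a fresh probe, choosing one of the $n$ batches $B$ uniformly, and setting $q=|\mathcal A|H\big(r(z)+\lambda(s_B(z,y)+\ell)\big)e_a$.
6. &emsp;Run Internal Boost on these examples with accuracy $\zeta$ to obtain $\pi'$.
7. &emsp;Average $Hq^\top(\pi'(x)-\pi(x))$ over $n$ fresh examples. If the average is at most $4\tau$, **return** $\pi$.
8. &emsp;Set $\pi\leftarrow(1-\eta)\pi+\eta\pi'$. Discard $g$ and all data.
9. **end for**

---

Here $e_a$ is the coordinate vector of $a$. For a sufficiently large absolute constant $c_0$, the parameters are

$$\begin{gathered}
m=\Big\lceil\frac{2\lambda HC_{\mathsf{push}}}{\varepsilon}\Big\rceil,\quad
\tau=\frac{\varepsilon}{16m},\quad \eta=\frac\tau L,\quad T=\Big\lceil\frac{2HL}{\tau^2}\Big\rceil,\quad \xi=\frac{\tau}{\lambda H^2|\mathcal A|},\\
\ell=\Big\lceil\log_2\frac9\xi\Big\rceil,\quad \varepsilon_g=\frac{\xi}{24m^2},\quad \zeta=\frac{\xi}{\ell+2},\quad n=\Big\lceil \frac{c_0\log(8T/\delta)}{\zeta^2}\Big\rceil .
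\end{gathered}\tag{8}$$

Any upper bound on $C_{\mathsf{push}}$ may be used in its place.

As in the analysis of [8], completeness refers to the reward being optimized, rescaled to $[0,1]$. With $f_\pi=(r+\lambda\nu^\pi)/(1+\lambda)$, define

$$\mathcal E=\sup_{\pi\text{ boosted}}\ \min_{\pi'\in\Pi}\ \mathbb E_{x\sim d^\pi}\Big[\max_aQ^\pi_{f_\pi}(x,a)-Q^\pi_{f_\pi}(x,\pi')\Big].$$

For example, in a block MDP with latent rewards, $Q^\pi_{f_\pi}(x,a)$ depends on $x$ only through its latent state. Hence $\mathcal E=0$ whenever $\Pi$ includes the deterministic policies that factor through the true decoder.

**Theorem 3.5.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $\theta\ge0$, and suppose Assumption 3.4 holds. With probability at least $1-\delta$, Algorithm 1 returns a boosted policy $\pi$ such that, for every policy $\pi'$,*

$$V^{\pi'}-V^\pi+\theta H\,U_m(\pi',\pi)\ \le\ \varepsilon+\frac{6(1+\theta)^2H^4C_{\mathsf{push}}}{\varepsilon}\,\mathcal E .$$

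***Sample Complexity:*** *For $\theta=0$, the algorithm makes $\widetilde O\big(C_{\mathsf{push}}^5|\mathcal A|^2H^{21}/(\alpha^2\varepsilon^9)\big)$ weak-learner calls and uses*

$$\widetilde O\left(\frac{C_{\mathsf{push}}^7|\mathcal A|^4H^{31}\log|\mathcal W|}{\alpha^4\varepsilon^{13}}+\frac{C_{\mathsf{push}}^9|\mathcal A|^2H^{29}\log|\mathcal G|}{\varepsilon^{13}}\right)$$

*episodes. For general $\theta$, both bounds are multiplied by a polynomial in $1+\theta$.*

Taking $\theta=2/\beta$ and using $V^\pi-V^{\pi'}\le H$ answers our question.

**Corollary 3.6.** *Let $\beta\in(0,1]$ and $\theta=2/\beta$, and suppose $\mathcal E=0$. With probability at least $1-\delta$, the returned policy is both $\varepsilon$-optimal and an $(m,\beta)$-cover, where $m\le9H^2C_{\mathsf{push}}/(\beta\varepsilon)$. If only a cover is wanted, taking $\varepsilon=H$ gives $m\le9HC_{\mathsf{push}}/\beta$.*

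Compared with [8], the first term of the sample bound lowers the exponent of $H$ from 53 to 31 and that of $1/\varepsilon$ from 17 to 13. The second term is larger than their weight-estimation term, in part because we retrain from scratch in every round.

**Proof sketch.** By Jensen's inequality, $P(\cdot\mid z)$ is dominated by $(m-1)\sigma^\pi$ except for mass $\nu^\pi(z)$. The bonus pays for any loss of value on the exceptional mass. On the remaining mass, advantages are controlled by their on-policy average, which gives (3). Because the bonus is the gradient of one fixed, bounded function, small steps cannot cycle. Finally, (3) concerns the exact bonus, so estimation errors affect only an on-policy derivative. They never have to be transferred to another policy's distribution.

## 4 Conclusions

A boosted policy can build and maintain its own coverage. Under pushforward coverability and completeness, it suffices to reward the policy for making its transitions easy to tell apart.

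Our exponents are large, and we do not claim to match the sample efficiency of algorithms that reuse data. Determining the statistical cost of discarding data is a natural next step. We also leave open whether a regularizer that can be estimated without a reference distribution exists under $L_\infty$-coverability alone.

## A Related work

Policy covers underlie exploration algorithms for linear, block, low-rank and coverable MDPs [1, 15, 14, 3, 8]. The closest to ours are [3, 8], whose pushforward bonus compares $P(\cdot\mid z)$ with the accumulated occupancy of earlier policies. Our bonus makes a related comparison with the current occupancy, in a form that is a gradient. Paying for unexplored transitions with a maximal bonus goes back to R-max [5].

A policy class alone does not suffice for exploration, even under completeness and coverability [13]. Rohatgi and Foster [18] identify regression on pairs of observations as the oracle needed for reward-free learning in block MDPs. Our comparator also relates several observations, but it only has to order probabilities.

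Concave objectives of the occupancy have been optimized over mixtures [10] and by policy gradient on a single policy [16, 21]. The rates in [21] depend on the conditioning of the map from policies to occupancies, which in the tabular case requires an exploratory initial distribution. Every mixture also has an equivalent Markov policy [7]. That policy is defined through the occupancies of the mixture's members and is generally not a vote.

The matching game is that of contrastive predictive coding [17]. Predictive information and discriminability have been proposed as intrinsic rewards [19, 9], with logarithmic scores. Our contribution is the inequality (3) for classification accuracy, together with the estimator (7). The conservative update and stopping rule follow [12]. Tournament reductions to binary classification are studied in [4].

## B Derivatives of the objective

Fix $\pi$, let $d=d^\pi$, and let $\nu$ be the gradient of $\Phi$ at $d$. In the remaining appendices we write

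$$\widetilde Q=Q^\pi_{r+\lambda\nu},\qquad \widetilde V=V^\pi_{r+\lambda\nu},\qquad G(x)=\max_a\widetilde Q(x,a)-\widetilde V(x)\ge0 .$$

**Lemma B.1.** *Let $d_\eta$ be the occupancy of $(1-\eta)\pi+\eta\pi'$. Then $\|d_\eta-d\|_1\le2H\eta$, and*

$$H\langle d_\eta-d,\ r+\lambda\nu\rangle=\eta H\,\mathbb E_{x\sim d_\eta}\big[\widetilde Q(x,\pi')-\widetilde V(x)\big].\tag{9}$$

*Consequently,*

$$\partial F(\pi;\pi')=H\,\mathbb E_{x\sim d}\big[\widetilde Q(x,\pi')-\widetilde V(x)\big],\qquad \mathrm{Gap}(\pi)=H\langle d,G\rangle.\tag{10}$$

*Proof.* The two policies can be coupled so that their pairs at time $t$ differ with probability at most $(t+1)\eta$. Hence

$$\|d_\eta-d\|_1\le2\eta(1-\gamma)\sum_t(t+1)\gamma^t=2H\eta.$$

Equation (9) is the performance difference lemma [12] for the fixed reward $r+\lambda\nu$, together with $\widetilde Q(x,\pi)=\widetilde V(x)$. Its left side equals the change in $F$ up to $o(\eta)$, which gives the derivative. Maximizing separately at each state gives the gap. ∎

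## C Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The states are $x_0,x_1,x_2,x_3$, and the last two are absorbing. Let $d_0(x_0)=1/4$ and $d_0(x_3)=3/4$. From $x_0$, action 1 leads to $x_1$ and action 0 leads to $x_2$. From $x_1$, both actions lead to $x_3$. The only nonzero reward is $r(x_1,1)=1$.

Put $p=\pi(1\mid x_0)$ and $p'=\pi(1\mid x_1)$. Then $V^\pi=\gamma pp'/4$, and

$$\sigma^\pi(x_1)=\frac{(1-\gamma)p}4,\qquad\sigma^\pi(x_2)=\frac{1-p}4,\qquad\sigma^\pi(x_3)=\frac{3+\gamma p}4 .$$

Transitions are deterministic, so the mutual information is the entropy of $\sigma^\pi$. In both cases, therefore, $\Phi$ is the entropy of a state distribution $\omega\in\{d^\pi,\sigma^\pi\}$ that depends only on $p$. By (1), the derivative of $\omega$ on $(x_1,x_2,x_3)$ is a positive multiple of $(1-\gamma,-1,\gamma)$.

The derivative of $\Phi$ tends to $+\infty$ as $p\to0$ and to $-\infty$ as $p\to1$. Choose $p$ where it vanishes. At that point,

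$$\omega(x_1)^{1-\gamma}=\frac{\omega(x_2)}{\omega(x_3)^\gamma}\le\frac{1/4}{3/4}.$$

Since $d^\pi(x_1)\le\omega(x_1)$, we obtain $d^\pi(x_1)\le3^{-H}$.

Now set $p'=0$. The policy has value zero, while $V^*=\gamma/4$. The only nonzero partial derivative of $V+c\Phi$ is with respect to $p'$, and it equals $\gamma p/4=Hd^\pi(x_1)\le H3^{-H}$. ∎

*Proof of Proposition 3.2.* The bound on $\Phi$ is immediate. The gradient is $\nu(x)=\exp(1-m\,d(x)/\bar\mu(x))$. The inequality $te^{-t}\le1-e^{-t}$ gives $\langle d,\nu\rangle\le\Phi(d)$, and hence $\langle d_0,\widetilde V\rangle\le F(\pi)$.

Let $\mathcal B=\{x:m\,d(x)<\bar\mu(x)\}$, and let $V'$ be the value function of $\pi'$ for the reward $r+\theta\mathbf 1_{\mathcal B}$. On $\mathcal B$ we have $\nu\ge1$, so $\widetilde V\ge\lambda\ge V'$. Outside $\mathcal B$, the Bellman equations give

$$V'-\widetilde V\le G+\gamma P_{\pi'}(V'-\widetilde V),$$

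where $P_{\pi'}$ is the transition operator of $\pi'$. Therefore, at every state,

$$(V'-\widetilde V)_+\le G\,\mathbf 1_{\mathcal B^c}+\gamma P_{\pi'}(V'-\widetilde V)_+ .$$

Outside $\mathcal B$ we also have $d^{\pi'}\le\bar\mu\le md$. Iterating the last display yields

$$\langle d_0,V'-\widetilde V\rangle\le H\sum_{x\notin\mathcal B}d^{\pi'}(x)G(x)\le m\,\mathrm{Gap}(\pi).$$

Finally, $\langle d_0,V'\rangle=V^{\pi'}+\theta Hd^{\pi'}(\mathcal B)$ and $U_m(\pi',\pi)\le d^{\pi'}(\mathcal B)$. ∎

## D Proof of Theorem 3.3

**Lemma D.1.** *Let $d=d^\pi$ and $\nu=\nu^\pi$. For every distribution $d'$ on pairs and every pair $z$:*

1. $-\frac m4\|d'-d\|_1^2\le\mathrm{Acc}_m(d')-\mathrm{Acc}_m(d)-\langle d'-d,\nu\rangle\le0$.
2. $\langle d,\nu\rangle\le\mathrm{Acc}_m(d)\le C_{\mathsf{push}}/m$.
3. $\sum_y\big(P(y\mid z)-(m-1)\sigma^\pi(y)\big)_+\le\nu(z)$.

*Proof.* Let $u(y,t)=d(\{z:P(y\mid z)>t\})$ and $\phi(u)=(1-(1-u)^m)/m$. Integrating tail probabilities gives

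$$\mathrm{Acc}_m(d)=\sum_y\int_0^1\phi(u(y,t))\,dt,\qquad \nu(z)=\sum_y\int_0^1\mathbf 1\{P(y\mid z)>t\}\,\phi'(u(y,t))\,dt .$$

Define $u'$ from $d'$ in the same way. Then $\langle d'-d,\nu\rangle=\sum_y\int(u'-u)\phi'(u)\,dt$. Moreover,

$$|u'-u|\le\tfrac12\|d'-d\|_1,\qquad \sum_y\int_0^1|u'-u|\,dt\le\sum_z|d'(z)-d(z)|\sum_yP(y\mid z)=\|d'-d\|_1 .$$

Part 1 follows from Taylor's theorem, because $-m\le\phi''\le0$ on $[0,1]$.

For Part 2, concavity and $\phi(0)=0$ give $u\phi'(u)\le\phi(u)$. The second inequality follows by replacing the maximum over $j$ with the maximum over all pairs.

For Part 3, bound the maximum in (4) by $\sum_{j<m}P(y\mid z_j)$, whose mean is $(m-1)\sigma^\pi(y)$, and apply Jensen's inequality. ∎

*Proof of Theorem 3.3.* The bound on $\mathrm{Acc}_m$ is in Lemma D.1. That lemma also shows that $\nu=\nu^\pi$ is the gradient, so Lemma B.1 applies.

**Gradient domination.** Write $\sigma=\sigma^\pi$. Split $P=P_1+P_2$, where $P_1(y\mid z)=\min\{P(y\mid z),(m-1)\sigma(y)\}$. By Lemma D.1(3), $\sum_yP_2(y\mid z)\le\nu(z)$.

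Let $Q'$ and $V'$ be the value functions of $\pi'$ for the reward $r+\theta\nu$, and put

$$D=\max_z\big(Q'(z)-\widetilde Q(z)\big)_+ .$$

At every state $y$ we have two bounds:

$$V'(y)-\widetilde V(y)\le D+G(y),\qquad V'(y)-\widetilde V(y)\le\lambda .$$

The first follows from $V'(y)\le D+\max_a\widetilde Q(y,a)$. The second follows from $V'\le(1+\theta)H$ and $\widetilde V\ge0$.

Apply the first bound to $P_1$ and the second to $P_2$. For every $z$,

$$\begin{aligned}
Q'(z)-\widetilde Q(z)&=(\theta-\lambda)\nu(z)+\gamma\sum_yP(y\mid z)\big(V'(y)-\widetilde V(y)\big)\\
&\le\big(\theta-(1-\gamma)\lambda\big)\nu(z)+\gamma D+\gamma(m-1)\langle\sigma,G\rangle .
\end{aligned}$$

The coefficient of $\nu(z)$ is $-1$. Dropping that term and maximizing over $z$ gives $D\le H\gamma(m-1)\langle\sigma,G\rangle$. By (1) and (10),

$$\langle d_0,V'-\widetilde V\rangle\le D+\langle d_0,G\rangle\le mH\big\langle\gamma\sigma+(1-\gamma)d_0,\ G\big\rangle=m\,\mathrm{Gap}(\pi).\tag{11}$$

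The two values on the left satisfy

$$\langle d_0,\widetilde V\rangle=V^\pi+\lambda H\langle d,\nu\rangle\le F(\pi),\qquad \langle d_0,V'\rangle=V^{\pi'}+\theta H\langle d^{\pi'},\nu\rangle,$$

where the inequality is Lemma D.1(2).

It remains to bound the uncovered mass. Applying (1) to both policies and using $m\ge2$,

$$\begin{aligned}d^{\pi'}(y)&\le(1-\gamma)d_0(y)+\gamma(m-1)\sigma(y)+\sum_zd^{\pi'}(z)P_2(y\mid z)\\&\le m\,d(y)+\sum_zd^{\pi'}(z)P_2(y\mid z).\end{aligned}$$

Thus $U_m(\pi',\pi)\le\langle d^{\pi'},\nu\rangle$. Substituting into (11) proves (3).

**Smoothness.** By Lemma D.1(1) and $\|d_\eta-d\|_1\le2H\eta$, the change in $F$ is at least the left side of (9) minus $m\lambda H^3\eta^2$. Since $|\widetilde Q-\widetilde V|\le H(1+\lambda)\le2\lambda H$, replacing $d_\eta$ by $d$ on the right side of (9) costs at most $4\lambda H^3\eta^2$. As $m+4\le3m$, this proves (5). ∎

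## E Proof of Theorem 3.5

### E.1 Accuracy of the score

For a comparator $g$, define

$$\mathrm{loss}_g(z_1,z_2)=\sum_y\Big(\max_{j\in\{1,2\}}P(y\mid z_j)-P(y\mid z_{g(z_1,z_2,y)})\Big).$$

The excess classification error of $g$ on $\rho$ is exactly $\frac12\mathbb E_{\rho\otimes\rho}\,\mathrm{loss}_g$.

**Lemma E.1.** *Fix the pairs $z_1,\dots,z_{m-1}$ of a batch and a further pair $z_m$. Let $\Delta=\sum_{i<j\le m}\mathrm{loss}_g(z_i,z_j)$. Taking the expectation over the independent next states $y_1,\dots,y_m$,*

$$\Big|\mathbb E\,s_B(z_m,y_m)-\sum_y\Big(P(y\mid z_m)-\max_{j<m}P(y\mid z_j)\Big)_+\Big|\le2\Delta+3\cdot2^{-\ell}.$$

*Proof.* Abbreviate $P(y\mid z_j)$ to $p_j$ and $j_B(y)$ to $b$. Let $b^+=m$ if $z_m$ takes $y$, and $b^+=b$ otherwise. Let $S$ be the count in (7). Then

$$\Pr(z_m\text{ takes }y_m)=\sum_yp_m\mathbf 1\{z_m\text{ takes }y\},\qquad \mathbb ES=\sum_yp_b\mathbf 1\{z_m\text{ takes }y\}.$$

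The untruncated score therefore has mean $\sum_y(p_{b^+}-p_b)$. The target quantity equals $\sum_y(\max_{j\le m}p_j-\max_{j<m}p_j)$.

By induction on the tournament, the leader's shortfall from the running maximum is at most the sum of the losses in the comparisons made so far. No pair of indices is compared twice. Hence both

$$\sum_y\Big(\max_{j<m}p_j-p_b\Big)\qquad\text{and}\qquad\sum_y\Big(\max_{j\le m}p_j-p_{b^+}\Big)$$

lie in $[0,\Delta]$, and the untruncated score has bias at most $\Delta$.

Truncation changes the mean by $\mathbb E(S-\ell)_+$. The count $S$ is a sum of independent Bernoulli variables, and

$$\mathbb ES\le\sum_yp_m+\sum_y(p_b-p_m)_+\mathbf 1\{z_m\text{ takes }y\}\le1+\Delta .$$

Form $S'$ by keeping each summand independently with probability $1/(1+\Delta)$. Then $\mathbb ES'\le1$ and $\mathbb E(S-S')\le\Delta$. Since $t_+\le2^t$ and $\mathbb E2^{S'}\le e^{\mathbb ES'}\le3$,

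$$\mathbb E(S-\ell)_+\le\Delta+\mathbb E\,2^{S'-\ell}\le\Delta+3\cdot2^{-\ell}.\qquad∎$$

### E.2 Analysis of the algorithm

*Proof of Theorem 3.5.* Since $\varepsilon\le H\le\lambda$ and $C_{\mathsf{push}}\ge1$, we have $2\le m\le3\lambda HC_{\mathsf{push}}/\varepsilon$. Theorem 3.3 then gives

$$V^\pi\le F(\pi)\le V^\pi+\varepsilon/2\qquad\text{for every }\pi.\tag{12}$$

Each round involves four random estimates: the comparator, the batches, Internal Boost, and the average in Line 7. Allow each a conditional failure probability of $\delta/(4T)$. We work on the event that none fails.

**The bonus.** Fix a round. Let $\bar s(z)$ be the mean of $s_B(z,y)$ over $y\sim P(\cdot\mid z)$ and a uniform choice among the $n$ batches. Let $s(z)$ be the same mean for a fresh batch.

Both $d^\pi$ and $\widetilde d^{\,\pi}$ are at most $2\rho$. Thus, for independent $z_1,\dots,z_{m-1}\sim d^\pi$ and $z_m\sim\widetilde d^{\,\pi}$,

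$$\mathbb E\Delta\le\binom m2\cdot4\cdot2\varepsilon_g\le4m^2\varepsilon_g .$$

Lemma E.1 and (8) now give

$$\mathbb E_{\widetilde d^{\,\pi}}|s-\nu^\pi|\le8m^2\varepsilon_g+3\cdot2^{-\ell}\le2\xi/3 .$$

Scores lie in $[-\ell,1]$. As a function of the batches, $\mathbb E_{\widetilde d^{\,\pi}}|\bar s-s|$ has mean at most $(\ell+1)/\sqrt n$. Replacing one batch changes it by at most $(\ell+1)/n$. By McDiarmid's inequality, it is at most $\xi/3$ with the required probability. Therefore

$$\mathbb E_{\widetilde d^{\,\pi}}|\bar s-\nu^\pi|\le\xi.\tag{13}$$

**The derivative.** Conditional on the comparator and the batches, the examples $(x,q)$ are independent and identically distributed. Each $q$ is nonnegative and has norm at most $R=|\mathcal A|H\lambda(\ell+2)$. Note that $HR\zeta=\tau$.

For a policy $\kappa$, put $\widehat\partial(\kappa)=H\,\mathbb E[q^\top(\kappa(x)-\pi(x))]$. By (6),

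$$\mathbb E[q_a\mid x]=Q^\pi_{r+\lambda\bar s}(x,a)+H\lambda\ell .$$

The constant cancels in $\widehat\partial$. Using (10), the bound $|\kappa(a\mid x)-\pi(a\mid x)|\le1$, and (13), we obtain for every $\kappa$

$$\begin{aligned}
|\widehat\partial(\kappa)-\partial F(\pi;\kappa)|&\le\lambda H\,\mathbb E_{x\sim d^\pi}\sum_aQ^\pi_{|\bar s-\nu^\pi|}(x,a)\\
&=\lambda H^2|\mathcal A|\,\mathbb E_{\widetilde d^{\,\pi}}|\bar s-\nu^\pi|\le\tau .
\end{aligned}\tag{14}$$

By Lemma 2.2, the policy $\pi'$ from Line 6 satisfies $\widehat\partial(\pi')\ge\max_{\kappa\in\Pi}\widehat\partial(\kappa)-\tau$. By Hoeffding's inequality, the average in Line 7 is within $\tau$ of $\widehat\partial(\pi')$.

**Termination.** If the round does not return, then $\widehat\partial(\pi')>3\tau$, so $\partial F(\pi;\pi')>2\tau$ by (14). By (5), the update increases $F$ by at least $2\eta\tau-L\eta^2=\tau^2/L$. Equation (12) confines $F$ to $[0,3H/2]$, so the algorithm returns within $T$ rounds.

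**The returned policy.** In the last round, $\widehat\partial(\pi')\le5\tau$. Hence $\max_{\kappa\in\Pi}\partial F(\pi;\kappa)\le7\tau$. By (10) and the definition of $\mathcal E$,

$$\mathrm{Gap}(\pi)\le7\tau+H(1+\lambda)\mathcal E\le7\tau+2\lambda H\mathcal E .$$

Combining this with (3) and (12), every policy $\kappa$ satisfies

$$V^\kappa-V^\pi+\theta H\,U_m(\kappa,\pi)\le\frac\varepsilon2+7m\tau+2m\lambda H\mathcal E\le\varepsilon+\frac{6\lambda^2H^2C_{\mathsf{push}}}{\varepsilon}\mathcal E .$$

Since $\lambda=(1+\theta)H$, this is the stated guarantee.

**Complexity.** One round makes $O((\alpha\zeta)^{-2})$ weak-learner calls and uses

$$\widetilde O\big((\alpha\zeta)^{-4}\log|\mathcal W|+\varepsilon_g^{-2}\log|\mathcal G|+mn\big)$$

episodes. The last term is absorbed by the first, because $m\le1/\zeta$. For $\theta=0$, the parameters in (8) satisfy

$$T=O\Big(\frac{C_{\mathsf{push}}^3H^{11}}{\varepsilon^5}\Big),\qquad \frac1\zeta=\widetilde O\Big(\frac{C_{\mathsf{push}}|\mathcal A|H^5}{\varepsilon^2}\Big),\qquad\frac1{\varepsilon_g}=O\Big(\frac{C_{\mathsf{push}}^3|\mathcal A|H^9}{\varepsilon^4}\Big).$$

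Multiplying the cost of one round by $T$ gives the stated bounds. For general $\theta$, each of these three quantities grows by a polynomial in $1+\theta$. ∎
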